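# When Does Unified Covariate Adjustment Need a Generative Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many causal effects are identified as sums of products of conditional distributions. Jung, Tian and Bareinboim (2024) estimate these *unified covariate adjustments* (UCA) by regression and classification on shuffled copies of the data, without modelling the distribution of any high-dimensional variable. We determine when this is possible. Given a functional and the set of variables for which conditional generative models are supplied, a greedy graphical test separates two cases. If the test succeeds, nuisances of accuracy $\varepsilon$ give bias $O(\varepsilon^2)$ in every dimension. If it fails, every estimator built from such regressions has constant worst-case error, although all target-to-source density ratios lie in $[1/2,2]$. This holds even with exponentially many samples and exponentially many adaptive regressions, each exponentially accurate. With no generative model, the test succeeds exactly when any two parents of a common vertex are adjacent or have no common ancestor. Verma's functional passes. Front-door adjustment with covariates and a vector treatment fails, as do randomized interventional mediation effects.

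## 1 Introduction

Once a causal effect has been identified, its formula must be evaluated from data. One approach fits a generative model for each conditional distribution in the formula and simulates. Another fits only scalar regressions and classifiers. The second is attractive in high dimensions, and it is standard for the sequential back-door adjustment (SBD) (Bang and Robins, 2005).

Jung, Tian and Bareinboim (2024) extend the second approach to UCA through *empirical bifurcation*: a column of the data is permuted to create an independent copy of a variable. For the front-door adjustment (FD),

$$\sum_{c,x',z}\mathbb E[Y\mid c,x',z]\,P(z\mid x,c)\,P(x'\mid c)\,P(c),\tag{1}$$

they train a regression on pairs $(C,X')$, where $X'$ is a copy of the treatment, and evaluate it on real pairs $(C,X)$.

For a binary treatment this change of distribution is mild. For a high-dimensional treatment, real pairs can have negligible probability under the shuffled law, even when overlap is excellent. One might hope to repair the estimator by changing the elimination order, taking more copies, classifying real against shuffled rows, or regressing residuals. This leads to our question: *which sum-products can be estimated by regression and shuffling at all, and which variables must otherwise be generated?* Table 1 shows some of the answers.

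| Functional | Generative model needed for |
|---|---|
| SBD, transportability, counterfactual direct effect | nothing |
| Verma's functional; FD without covariates | nothing |
| Eq. (C.2) of Jung et al., which they place outside UCA | nothing |
| FD with covariates | the treatment or the mediator |
| Randomized interventional effects | the intermediate confounder or the mediator |

Table 1: Requirements when every summed variable may be high-dimensional.

The paper makes three contributions.

1. We give a polynomial-time criterion, necessary and sufficient, for a set of generative models to permit dimension-free estimation by regression (Thm. 1).
2. When the criterion holds, we construct an estimator whose bias is of second order in both the regression errors and the generative errors (Thm. 2).
3. When it fails, we prove an exponential lower bound against adaptive estimators with unlimited computation (Thm. 3). The bound also holds within the ordinary front-door model (Cor. 1).

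**Notations.** State spaces are finite, with no bound on their size. In a directed acyclic graph (DAG), $\mathbf{PA}_i$ is the parent set of $V_i$. Each vertex counts as its own ancestor, and two vertices are *related* if they have a common ancestor. We write $\|f\|_P$ for the $L_2(P)$ norm and $d_H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance.

**Related work.** Independent copies appear in Chernozhukov et al. (2022), Xu and Gretton (2023), and Jung et al. (2024). Our estimator builds on the recursive debiasing of Chernozhukov et al. and Jung et al., and on ratio estimation by classification (Díaz et al., 2023). Rahman et al. (2024) show that conditional generative models suffice to sample any identifiable effect. We study which of these models are necessary.

The same difficulty arises in mediation analysis. Díaz et al. (2021) allow either the mediator or the intermediate confounder to be multivariate. Rudolph et al. (2024) allow both, and estimate a conditional density ratio by classifying augmented data. Liu et al. (2024) assume a conditionally independent copy, which they approximate by a permutation. These guarantees take an accurate ratio or a suitable copy as given. We show that accurate regressions cannot in general supply either.

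Structure-agnostic lower bounds (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024) fix a list of nuisance estimates and establish second-order rates. Here the estimator chooses its nuisances adaptively, and the obstruction is to consistency. The closest technique is the statistical-query method (Kearns, 1998), especially the hidden-subspace separation of Feldman and Ghazi (2017). Our queries may combine exponentially many rows, and they return whole functions. Golowich et al. (2024) prove regression-oracle lower bounds for reinforcement learning. Hiding structure behind a covariate that never repeats is familiar from conditional independence testing (Shah and Peters, 2020). We know of no earlier graphical criterion for our question.

## 2 A Criterion for Estimation by Regression

**Definition 1 (Formula graph).** *Let $\mathcal H$ be a DAG on $\mathbf V=\{V_1,\dots,V_m\}$ in which every vertex is an ancestor of an outcome $Y\in[0,1]$. Each vertex has a **source** $P^i$, which is a distribution of $(\mathbf{PA}_i,V_i)$. The target is*

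$$\psi_0=\mathbb E_\Psi[Y],\qquad \Psi(\mathbf v)=\prod_iP^i(v_i\mid\mathbf{pa}_i).$$

*The sources have **$\Lambda$-overlap** if $\Psi(\mathbf{pa}_i)=\pi^i(\mathbf{pa}_i)P^i(\mathbf{pa}_i)$ with $\Lambda^{-1}\le\pi^i\le\Lambda$ for every $i$.*

The graph records the arguments of each factor and generally differs from the causal graph. Variables fixed to constants are absorbed into the sources. UCA permits arbitrary sources and arbitrary sets of fixed variables, so every such DAG occurs.

We are also given a set $\mathbf G\subseteq\mathbf V$ of *generated* vertices. Each $V_i\in\mathbf G$ has a black-box sampler $\hat P^i(\cdot\mid\mathbf{pa}_i)$. Its accuracy is $\varepsilon$ if

$$\mathbb E_{P^i}\,d_H^2\big(\hat P^i(\cdot\mid\mathbf{PA}_i),P^i(\cdot\mid\mathbf{PA}_i)\big)\le\varepsilon^2 .$$

A UCA policy provides an exact sampler. We next specify which regressions an estimator may request.

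**Definition 2 (Regression task).** *A task of **width** $s$ produces a training example $(\Phi,L)$ as follows.*

1. *It builds a **sheet** by a fixed sequence of at most $2^s$ operations. Each operation draws an independent row from a source, or applies a sampler to earlier cells. A **cell** is the value of one vertex.*
2. *From the sheet and independent noise $\omega$, it computes by arbitrary rules a label $L\in[0,1]$ and one of at most $2^s$ **layouts**.*
3. *A layout specifies a constant, called the summary, and a list of at most $s$ cells. The feature $\Phi$ consists of the summary and the values of those cells, without their positions on the sheet.*

*A **synthetic** task may also insert into the list up to $s$ further vertex values, computed from the layout, $\omega$ and the listed cells. An answer of accuracy $\varepsilon$ is a $[0,1]$-valued function $\hat\eta$ with $\|\hat\eta(\Phi)-\mathbb E[L\mid\Phi]\|\le\varepsilon$.*

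Tasks include nested regressions with independent copies, bounded pseudo-outcomes built from earlier fits, and reweighting by random acceptance. They also include classification between shuffled laws, and regression on any $s$-bit representation of the data. Synthetic tasks add classification against a reference distribution.

Width limits how much of a variable the learner can see without seeing all of it. Some such limit is needed to distinguish regression from generation. Regressing each bit of a $d$-bit variable on its earlier bits and its parents fits an autoregressive model, and takes width about $d$.

**Definition 3 (Scalability).** *An estimator has **budget** $(t,q)$ if it makes at most $2^t$ draws from sources and samplers, and poses at most $2^t$ tasks of width $t$, at most $q$ of them synthetic. Answers and samplers have accuracy $2^{-t}$. The estimator is adaptive, receives each answer in full, and has unlimited computation. Answers may depend on the past, but not on future draws.*

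*The pair $(\mathcal H,\mathbf G)$ is **scalable** if, for every $\Lambda\ge1$ and $\alpha>0$, one budget suffices for mean squared error at most $\alpha$. This must hold for all state spaces, all sources with $\Lambda$-overlap, and all answers and samplers of the stated accuracy.*

The criterion is a restricted form of variable elimination. For an ancestral set $\mathbf A$, the *frontier* $\mathrm{Fr}(\mathbf A)$ consists of the vertices of $\mathbf A$ with a child outside $\mathbf A$, together with $Y$ if $Y\in\mathbf A$.

> **Algorithm 1: `Peel`$(\mathcal H,\mathbf G)$**
>
> Set $\mathbf A:=\mathbf V$. While possible, delete any $V_i\in\mathbf A$ that has no child in $\mathbf A$ and satisfies one of the following:
>
> - $V_i\in\mathbf G$;
> - no vertex of $\mathrm{Fr}(\mathbf A)\setminus(\{V_i\}\cup\mathbf{PA}_i)$ is related to $V_i$.
>
> **Succeed** if $\mathbf A$ becomes empty, and **fail** otherwise.

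The vertices in the second condition are those that empirical bifurcation would copy when integrating out $V_i$. The condition ensures that they are already independent of $V_i$ and its parents under $\Psi$.

**Theorem 1 (Completeness).** *All runs of Algo. 1 give the same verdict, and $(\mathcal H,\mathbf G)$ is scalable if and only if they succeed.*

**Proposition 1 (Regression alone).** *$(\mathcal H,\emptyset)$ is scalable if and only if any two parents of a common vertex are adjacent or unrelated.*

**Example 1 (Verma).** In $\sum\mathbb E[Y\mid b,a,x]P(b\mid a,x')P(a\mid x)P(x')$, the parents $A,X$ of $B$ are unrelated, and the parents $A,B$ of $Y$ are adjacent. No generative model is needed.

**Example 2 (Partial observability).** Jung et al. (2024, Eq. C.2) show that their recursion misses $\sum\mathbb E[Y\mid r,z]P(z\mid\mathrm{do}(x),c)P(r)P(c\mid\mathrm{do}(x))$. Its formula graph is $C\to Z\to Y\leftarrow R$, which satisfies Prop. 1.

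**Example 3 (FD and mediation).** In Eq. (1), $X$ and $Z$ are nonadjacent parents of $Y$ with the common ancestor $C$. Algo. 1 succeeds exactly when $\mathbf G$ contains $X$ or $Z$. The same graph describes the randomized interventional mean

$$\psi(a,a^*)=\sum_{c,z_1,z_2}\mathbb E[Y\mid a,c,z_1,z_2]\,P(z_1\mid a,c)\,P(z_2\mid a^*,c)\,P(c),\tag{2}$$

where $Z_1$ is the intermediate confounder and $Z_2$ is the mediator.

**Proposition 2 (Fewest generative models).** *Given $\mathcal H$ and $k$, it is NP-complete to decide whether $(\mathcal H,\mathbf G)$ is scalable for some $\mathbf G$ of size at most $k$.*

## 3 Scalable Estimator under the Criterion

Suppose a run of Algo. 1 deletes $V_m=Y,V_{m-1},\dots,V_1$ in this order. Let $\mathbf F_i=\mathrm{Fr}(\{V_1,\dots,V_i\})$. Then $\mathbf F_0=\emptyset$, $\mathbf F_m=\{Y\}$ and $\mathbf{PA}_i\subseteq\mathbf F_{i-1}$.

A *pass* builds a sheet while keeping current values for the frontier. Step $i=1,\dots,m$ is as follows.

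- If $V_i\notin\mathbf G$, draw a row of $P^i$. Overwrite the current values of $\mathbf{PA}_i$ by those in the row, and take $V_i$ from the row.
- If $V_i\in\mathbf G$, draw $V_i$ from its sampler at the current values of $\mathbf{PA}_i$.

Let $I_i$ be the value of $\mathbf F_{i-1}$ at step $i$, after any overwriting. Let $O_i$ be the value of $\mathbf F_i$ after step $i$. Define

$$\Pi_i=\prod_{j\le i,\ V_j\notin\mathbf G}\pi^j(I_j),$$

where $\pi^j$ reads the coordinates $\mathbf{PA}_j$. Define $\hat\Pi_i$ in the same way from estimates $\hat\pi^j$. Put $\gamma=1/(2\Lambda^m)$.

> **Algorithm 2: Estimation along a peeling order**
>
> 1. **(Regressions)** Set $\hat\mu^m=Y$. For $i=m,\dots,1$, obtain $\hat\mu^{i-1}$ by regressing $\hat\mu^i(O_i)$ on $I_i$.
> 2. **(Ratios)** For $i=1,\dots,m$, pose the following task. The label $L$ is a fair coin. If $L=1$, display the coordinates $\mathbf{PA}_i$ of $O_{i-1}$ with probability $\gamma\hat\Pi_{i-1}$. If $L=0$, display $\mathbf{PA}_i$ from a fresh row of $P^i$ with probability $\gamma$. Otherwise display a blank. Set $\hat\pi^i=\hat\eta/(1-\hat\eta)$, clipped to $[\Lambda^{-1},\Lambda]$.
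> 3. **(Sampler corrections)** For $V_i\in\mathbf G$, obtain $\hat\nu^i$ by regressing $\hat\mu^i(O_i)$ on the values $(\mathbf{PA}_i,V_i)$ of step $i$, displayed with probability $\gamma\hat\Pi_i$.
> 4. **Return** the average $\hat\psi$ of $n$ fresh independent copies of
>
> $$\hat\mu^0+\sum_{i=1}^m\hat\Pi_i\{\hat\mu^i(O_i)-\hat\mu^{i-1}(I_i)\}+\sum_{V_i\in\mathbf G}\hat\pi^i(\mathbf{PA}_i')\{\hat\nu^i(\mathbf{PA}_i',V_i')-\hat\nu^i(\mathbf{PA}_i',\tilde V_i)\}.\tag{3}$$
>
> Here $(\mathbf{PA}'_i,V'_i)$ is a fresh row of $P^i$, and $\tilde V_i\sim\hat P^i(\cdot\mid\mathbf{PA}'_i)$.

### 3.1 Error analysis

**Theorem 2 (Finite sample guarantee).** *Algo. 2 poses at most $3m$ tasks of width $m+1$, none synthetic, and makes at most $3mn$ draws. Suppose the sources have $\Lambda$-overlap, and all answers and samplers have accuracy $\varepsilon\le1$. Then*

$$\mathbb E(\hat\psi-\psi_0)^2\le C(m,\Lambda)\,(\varepsilon^4+n^{-1}),$$

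*where the constant does not depend on the state spaces.*

Nuisance accuracy $n^{-1/4}$ therefore gives the rate $n^{-1/2}$. Each regression needs to be accurate only under the law on which it is trained.

## 4 Lower Bound when the Criterion Fails

**Theorem 3 (Exponential lower bound).** *Suppose a run of Algo. 1 fails. For all integers $t\ge1$ and $q\ge0$, there are state spaces with $O((q+1)t)$ bits per vertex such that the following holds. For every estimator with budget $(t,q)$, there are sources with $2$-overlap, exact samplers, and answers of accuracy $2^{-t}$ for which*

$$\Pr\big(|\hat\psi-\psi_0|\ge1/4\big)\ge1/2-2^{-t}.$$

*The sources are margins of one joint distribution, and the bound persists when complete rows of that distribution are available.*

Without synthetic tasks, $t$ can be proportional to the dimension $d$. The bound then allows $2^{\Omega(d)}$ samples and regressions, accuracy $2^{-\Omega(d)}$, and summaries of $\Omega(d)$ bits. With synthetic tasks and $t=O(\log d)$, an estimator still needs $\Omega(d/\log d)$ of them. That is nearly the number of regressions in an autoregressive model.

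In the hard instances, $Y$ has mean $1/2$ in its source, so overlap alone places $\psi_0$ in $[1/4,3/4]$. The regressions cannot narrow this interval.

**Corollary 1 (FD and mediation).** *For $\mathbf G=\emptyset$, the conclusion of Thm. 3 also holds in the following single-population problems.*

1. *Estimating $\mathbb E[Y\mid\mathrm{do}(X=0)]$ in the front-door model with covariates and a binary-vector treatment, with $1/8$ in place of $1/4$. One may require $P(X=0\mid C,Z)=1/2$ and $P(Z\mid X=0,C)/P(Z\mid X,C)\in[1/2,3/2]$.*
2. *Estimating the interventional direct effect $\psi(1,0)-\psi(0,0)$ of Eq. (2), with a binary treatment assigned by a fair coin.*

This is consistent with error bounds that assume accurate ratio nuisances. In these instances the ratios are bounded, but regression cannot recover them.

## 5 Conclusions

For variables of unrestricted size, regression and shuffling suffice exactly when the variables to be copied are already independent under the target law. Elsewhere a generative model is needed, and Algo. 1 says which choices work. The errors of those models enter only at second order.

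The criterion does not classify problems in which designated vertices are promised to be small. In particular, it does not conflict with the binary-treatment experiments of Jung et al. (2024). The constant in Thm. 2 is not optimized in $m$. The lower bound concerns guarantees derived from regression accuracy, and smoothness or other structural assumptions may circumvent it.

# Supplement

## A Proofs

### A.1 Proof of Theorem 1

If some run succeeds, Thm. 2 gives scalability. If some run fails, Thm. 3 with $t\ge2$ gives mean squared error at least $1/64$ for every budget, with $\Lambda=2$. These conclusions exclude each other, so all runs agree. The proofs of Thms. 2 and 3 do not use Thm. 1. ∎

### A.2 Proof of Proposition 1

Suppose two parents of a vertex are related and nonadjacent. In a successful run their common child is deleted before both. When the first of the two is deleted, the other is a related frontier vertex that is not its parent. Algo. 1 forbids this deletion.

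For the converse, call a set *good* if any two of its members are adjacent or unrelated. Suppose all parent sets are good. The initial frontier $\{Y\}$ is good. Let the current frontier $\mathbf F$ be good, and let $V_i$ have no child in $\mathbf A$, so that $V_i\in\mathbf F$. Each vertex of $\mathbf B=\mathbf F\setminus(\{V_i\}\cup\mathbf{PA}_i)$ is nonadjacent to $V_i$, and hence unrelated to it. Thus $V_i$ can be deleted. The new frontier is $\mathbf B\cup\mathbf{PA}_i$. It is good because both parts are good, and a vertex unrelated to $V_i$ is unrelated to its parents. ∎

### A.3 Proof of Proposition 2

Membership in NP follows from Thm. 1. We reduce from vertex cover, which is NP-complete (Karp, 1972). Given an undirected graph on a vertex set $N$, make every $v\in N$ a parent of $Y$. For each edge $\{u,v\}$, add a root with children $u$ and $v$.

If $\mathbf G$ contains neither end of some edge, the first paragraph of A.2 shows that Algo. 1 fails. If $\mathbf G\cap N$ is a vertex cover, delete $Y$, then $\mathbf G\cap N$, then $N\setminus\mathbf G$, and finally the added roots. These deletions are allowed: the members of $N\setminus\mathbf G$ are pairwise unrelated, and an added root is related to $v\in N$ only if it is a parent of $v$. So the smallest sufficient $\mathbf G$ has the size of a minimum vertex cover. ∎

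### A.4 Proof of Theorem 2

The counts of tasks and draws are immediate. Constants in $O(\cdot)$ depend only on $m$ and $\Lambda$. Conditional distributions and regression functions are extended arbitrarily off their supports, within their ranges.

#### A.4.1 Helper lemmas

The Cauchy–Schwarz and triangle inequalities give

$$|\mathbb E_Pf-\mathbb E_Qf|\le d_H(P,Q)(\|f\|_P+\|f\|_Q),\qquad \|f\|_Q\le\|f\|_P+\|f\|_\infty d_H(P,Q).\tag{A.1}$$

**Lemma A.1 (Transfer).** *If two laws $P,Q$ of $(\Phi,L)$ satisfy $d_H(P,Q)\le\delta$, an answer of accuracy $\varepsilon$ for $Q$ has accuracy $\varepsilon+3\delta$ for $P$.*

*Proof.* Let $e=\hat\eta-\mathbb E_P[L\mid\Phi]$ and $r=\|e\|_P$. We have $\mathbb E_Q[e(\hat\eta-L)]\le\varepsilon\|e\|_Q$. Hence (A.1) gives

$$r^2=\mathbb E_P[e(\hat\eta-L)]\le\varepsilon(r+\delta)+\delta(2r+\delta),$$

which implies $r\le\varepsilon+3\delta$. □

Let $\mathbb P$ be the law of a pass with exact samplers, and let $\hat{\mathbb P}$ be its actual law.

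**Lemma A.2 (Weighted passes).** *Under $\mathbb P$ weighted by $\Pi_i$, the law of $I_i$ is $\Psi(\mathbf F_{i-1})$ and the law of $O_i$ is $\Psi(\mathbf F_i)$. Moreover, $d_H(\mathbb P,\hat{\mathbb P})=O(\varepsilon)$.*

*Proof.* We use induction on $i$. If $V_i\in\mathbf G$, then $I_i=O_{i-1}$ and $\Pi_i=\Pi_{i-1}$. Otherwise put

$$\mathbf B_i=\mathbf F_{i-1}\setminus\mathbf{PA}_i=\mathbf F_i\setminus(\{V_i\}\cup\mathbf{PA}_i).$$

The new row is independent of the past, so the weighted law of $I_i$ is $\Psi(\mathbf{PA}_i)\otimes\Psi(\mathbf B_i)$. By the deletion rule, these two sets have disjoint ancestor sets. The product is therefore $\Psi(\mathbf F_{i-1})$. In both cases, $V_i$ has law $P^i(\cdot\mid\mathbf{PA}_i)$ given the past and $I_i$. This proves the claim for $O_i$.

Since $\Pi_i\ge\Lambda^{-m}$, the $\mathbb P$-law of the input to sampler $i$ is at most $\Lambda^{m+1}P^i(\mathbf{PA}_i)$. Consider the hybrid passes that use exact samplers through step $i$ and the given samplers afterwards. Consecutive hybrids have squared Hellinger distance at most $\Lambda^{m+1}\varepsilon^2$. The triangle inequality completes the proof. □

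#### A.4.2 Nuisance errors

Write $P^i\hat\mu^i$ for the function of $\mathbf F_{i-1}$ obtained by integrating out $V_i$. Set

$$e_i=P^i\hat\mu^i-\hat\mu^{i-1},\qquad d_i=(\hat P^i-P^i)\hat\mu^i,$$

with $d_i=0$ for $V_i\notin\mathbf G$. Lemmas A.1 and A.2 give $\|e_i(I_i)\|_{\mathbb P}=O(\varepsilon)$. Sampler accuracy and the bound on sampler inputs give $\|d_i(I_i)\|_{\mathbb P}=O(\varepsilon)$.

Next we show by induction that

$$\|\hat\pi^i-\pi^i\|_{P^i}=O(\varepsilon),\qquad\|\hat\Pi_i-\Pi_i\|_{\mathbb P}=O(\varepsilon).\tag{A.2}$$

Compare the $i$th ratio task with its ideal version, which uses $\mathbb P$ and $\Pi_{i-1}$. All display probabilities lie in $[\gamma\Lambda^{-m},1/2]$. By Lemma A.2 and the induction hypothesis, the two tasks are thus within Hellinger distance $O(\varepsilon)$.

In the ideal task, the regression function at a nonblank feature is $\pi^i/(1+\pi^i)$, and the feature law dominates $(\gamma/2)P^i(\mathbf{PA}_i)$. The clipped odds map is Lipschitz, so Lemma A.1 gives the first bound in (A.2). The second follows because all factors are bounded.

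For $V_i\in\mathbf G$, the same comparison gives $\|\hat\nu^i-\nu^i\|_{P^i}=O(\varepsilon)$, where

$$\nu^i(\mathbf{pa},v)=\sum_{\mathbf b}\Psi(\mathbf b\mid\mathbf{pa})\,\hat\mu^i(\mathbf{pa},\mathbf b,v)$$

and $\mathbf b$ ranges over the values of $\mathbf F_{i-1}\setminus\mathbf{PA}_i$.

#### A.4.3 Bias and variance

Condition on all answers. Telescoping and Lemma A.2 give

$$\psi_0=\hat\mu^0+\sum_i\mathbb E_\Psi[e_i]=\hat\mu^0+\sum_i\mathbb E_{\mathbb P}[\Pi_ie_i].$$

The $i$th term of the first sum in Eq. (3) has mean

$$\mathbb E_{\hat{\mathbb P}}[\hat\Pi_i(e_i+d_i)]=\mathbb E_{\mathbb P}[\Pi_i(e_i+d_i)]+O(\varepsilon^2).$$

Here (A.1) changes the measure, and Cauchy–Schwarz with (A.2) changes the weight.

For $V_i\in\mathbf G$, let $\tilde P^i=P^i(\mathbf{pa})\hat P^i(v\mid\mathbf{pa})$. Then

$$\mathbb E_{\mathbb P}[\Pi_id_i]=\mathbb E_\Psi[d_i]=(\mathbb E_{\tilde P^i}-\mathbb E_{P^i})[\pi^i\nu^i].$$

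The corresponding correction in Eq. (3) has mean $(\mathbb E_{P^i}-\mathbb E_{\tilde P^i})[\hat\pi^i\hat\nu^i]$. The sum of these two quantities is $O(\varepsilon^2)$ by (A.1), since $d_H(P^i,\tilde P^i)\le\varepsilon$ and $\|\hat\pi^i\hat\nu^i-\pi^i\nu^i\|_{P^i}=O(\varepsilon)$.

The conditional bias is therefore $O(\varepsilon^2)$. Eq. (3) is bounded by a constant, so the conditional variance of $\hat\psi$ is $O(1/n)$. ∎

### A.5 Proof of Theorem 3

**Structure of the proof.** We construct a triple $(K,U,W)$ and a hidden number $\tau\in\{1/4,3/4\}$, which is a mean under the law that makes $U$ and $W$ independent given $K$. Lemmas A.3 and A.4 show that any task can be answered without knowing $\tau$. Lemma A.5 handles adaptivity. Finally, we embed the triple in any graph on which Algo. 1 fails.

#### A.5.1 Construction

Let $\ell=20t$, and let $\mathsf e_1,\dots,\mathsf e_4$ be the standard basis of $\mathbb F_2^4$. Put $\mathsf f_b=\mathsf e_b$ if $\tau=1/4$, and $\mathsf f_b=\mathsf e_b+(1,1,1,1)$ if $\tau=3/4$. In $\mathbb F_2^{4+2\ell}$, define

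$$\mathcal U=\{(\mathsf e_a,r,0):a\in[4],\,r\in\mathbb F_2^\ell\},\qquad \mathcal W=\{(\mathsf f_b,0,r):b\in[4],\,r\in\mathbb F_2^\ell\}.$$

Each member of either set has inner product $1$ with exactly a fraction $\tau$ of the other set.

The *product law* draws $u^\circ\in\mathcal U$ and $w^\circ\in\mathcal W$ independently and uniformly. The *balanced law* reweights it by $1/(2\tau)$ where $u^\circ\cdot w^\circ=1$, and by $1/(2(1-\tau))$ elsewhere. Both laws have uniform marginals, and the ratio of the product law to the balanced law is $1/2$ or $3/2$. Under the balanced law, $u^\circ\cdot w^\circ$ is a fair coin given either vector.

Draw a uniform *key* $K\in\{0,1\}^\ell$. Each key $k$ has an independent uniform invertible matrix $g_k$. Set $u=g_Ku^\circ$ and $w=g_K^{-\top}w^\circ$, so that $u\cdot w=u^\circ\cdot w^\circ$.

To handle synthetic tasks we append authentication tags (Wegman and Carter, 1981), which we call *seals*. Let $S_1,\dots,S_q$ be independent uniformly random functions from strings to $\{0,1\}^\ell$. To seal a string $z_q$, set $z_{i-1}=(z_i,S_i(z_i))$ for $i=q,\dots,1$, and output $z_0$. A string is *$j$-valid* if these equations hold for all $i\le j$. A $j$-valid string is determined by its prefix $z_j$. When $q=0$ there are no seals.

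Let $U$ and $W$ be the sealed versions of $(1,K,u)$ and $(2,K,w)$. We call $(K,U,W)$ a *record*, and its entries *atoms*. Each atom has $O((q+1)t)$ bits. Let $\theta$ collect the matrices and seal functions. Let $P_\theta$ be the law of a record under the balanced law, suppressing $\tau$ in the notation.

At *stage* $j$, the functions $S_1,\dots,S_j$ are treated as public. The *hidden parameters* of a key $k$ are $g_k$ and the values of $S_{j+1},\dots,S_q$ on strings with key $k$. They are independent across keys. The *reference law* $\bar P$ is the average of $P_\theta$ over the hidden parameters. In particular, $P_\theta\ll\bar P$.

For $u\ne0$ and $\beta\in\{0,1\}$, put $\Omega_\beta(u)=\{w\ne0:u\cdot w=\beta\}$. The stabilizer of $u$, acting by inverse transpose, is transitive on ordered pairs of distinct elements of $\Omega_\beta(u)$. To see this, complete a pair $(w,w')$ to a basis as follows.

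- If $\beta=0$, extend $w,w'$ to a basis of $u^\perp$, and add a vector outside $u^\perp$.
- If $\beta=1$, extend $w+w'$ to a basis of $u^\perp$, and add $w$.

The linear map between two such bases preserves inner products with $u$ and carries one pair to the other.

It follows that under $\bar P$, the bit $u\cdot w$ is fair, and $(u,w)$ is uniform among pairs of nonzero vectors with that inner product. The hidden seals are independent and uniform. Thus **$\bar P$ does not depend on $\tau$**.

#### A.5.2 Helper lemmas

**Lemma A.3 (One record).** *Fix $\tau$, the public seals and a key. Draw the hidden parameters of that key, and then a record with that key. Let $\xi$ be one of $K$, $(K,U)$, $(K,W)$, $(K,U,W)$. For every fixed function $\varphi$ of the record with $|\varphi|\le1$,*

$$\mathbb E\,\big|\mathbb E_{P_\theta}[\varphi\mid\xi]-\mathbb E_{\bar P}[\varphi\mid\xi]\big|\le2^{1-\ell/2}.$$

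*Proof.* Take $\xi=(K,U)$, and condition on $u^\circ$ and $U$. Then $g_K$ is uniform subject to $g_Ku^\circ=u$. For each $\beta$, consider the vectors $g_K^{-\top}w^\circ$ with $w^\circ\in\mathcal W$ and $u^\circ\cdot w^\circ=\beta$. There are at least $2^\ell$ of them. Any two form a uniform pair of distinct elements of $\Omega_\beta(u)$, and their hidden seals are independent and uniform.

The corresponding values of $\varphi$ have mean $\mathbb E_{\bar P}[\varphi\mid K,U,\,u\cdot w=\beta]$. Their covariances are nonpositive, as in sampling without replacement. Their average therefore has variance at most $2^{-\ell}$. Averaging over the fair bit $\beta$ gives the bound $2^{-\ell/2}$.

The case $(K,W)$ is symmetric, and the case $(K,U,W)$ is trivial. For $\xi=K$, first replace $\varphi$ by $\mathbb E_{\bar P}[\varphi\mid K,U]$, at a cost of at most $2^{-\ell/2}$. Then apply the same variance argument to $g_K\mathcal U$, any two members of which form a uniform pair of distinct nonzero vectors. □

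Call a system of sources and samplers *atomic* if it has two properties.

1. Each draw is computed from its inputs, independent coins and at most one fresh record from $P_\theta$, by a rule that does not depend on $(\tau,\theta)$.
2. On any sheet, each cell equals one of at most two alternatives fixed by its position. Each alternative is either a constant containing no atom, or a list of at most two specified atoms of the records. Every vertex value contains at most two atoms.

Consider a task posed to an atomic system. Its stage $j$ is the number of synthetic tasks posed so far, including the present task if it is synthetic. A key is *seen* if it belongs to a record used by the estimator's earlier draws. The sheet uses at most $2^t$ independent records, and we absorb its coins into $\omega$.

A *format* $f$ is a layout together with an alternative for each listed cell. There are at most $4^t$ formats. The *exposed data* $\xi_f$ consist of the listed atoms and the keys of the records that contribute them. When the format is $f$, the feature is a function $\Phi_f(\omega,\xi_f)$.

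Call a $U$- or $W$-atom *live* if it is $j$-valid and its key is unseen. Let $D_f$ be the event that:

- the contributing records have distinct unseen keys; and
- every live atom in $\Phi_f$ is an exposed atom.

This event is determined by $(\omega,\xi_f)$. Let $D$ be this event for the realized format. Write $\mathbb E_\theta$ and $\bar{\mathbb E}$ for expectations when the records are independent with laws $P_\theta$ and $\bar P$. The *reference answer* is

$$\bar\eta(\Phi)=\bar{\mathbb E}[L\mid\Phi,D],$$

set to $0$ where undefined. It depends only on the task, the seen keys and the public seals. In the *ideal experiment*, $\theta$ is random and every task receives its reference answer.

**Lemma A.4 (One task).** *For a task posed in the ideal experiment, let $\eta_\theta=\mathbb E_\theta[L\mid\Phi]$. Given the history, the expected value of $\mathbb E_\theta(\eta_\theta-\bar\eta)^2$ is at most $3\cdot2^{-7t}$.*

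*Proof.* Condition also on all parameters of the seen keys. The history is a function of the estimator's coins, its draws and the previously public seals. All other parameters of unseen keys therefore retain their prior law. For a synthetic task, these include the values of $S_j$.

*Step 1: $D$ is likely.* The keys on the sheet fail to be distinct and unseen with probability at most $p_0=2\cdot4^t2^{-\ell}$. This is the only way $D$ can fail for a nonsynthetic task.

For a synthetic task, fix $f$. Condition on all randomness except the values of $S_j$ at prefixes that have unseen keys and do not belong to exposed atoms. The inserted values are then fixed. An inserted atom that is live and unexposed must have one of those remaining prefixes, and must match $S_j$ there. This has probability at most $2^{-\ell}$. There are at most $2t$ inserted atoms, so

$$\Pr(D^c)\le p_0+2t\,4^t2^{-\ell}.$$

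*Step 2: the leading term vanishes.* From now on, fix the public seals. Put $\rho=\operatorname{sign}(\eta_\theta-\bar\eta)$ and

$$\varphi_f=\mathbb 1\{\text{the format is }f\}\,\mathbb 1_{D_f}\,\{L-\bar\eta(\Phi_f)\}.$$

The function $\varphi_f$ is bounded by $1$ and does not depend on the hidden parameters. We have

$$\mathbb E_\theta(\eta_\theta-\bar\eta)^2\le\mathbb E_\theta[\rho(\Phi)(L-\bar\eta(\Phi))]\le P_\theta(D^c)+\sum_f\mathbb E_\theta\big[\rho(\Phi_f)\,\mathbb E_\theta[\varphi_f\mid\omega,\xi_f]\big].\tag{A.3}$$

On $D_f$, the exposed $U$- and $W$-atoms are exactly the live atoms of the feature, and their keys tell which of them share a record. A record that exposes only its key has likelihood ratio $1$. Hence, on $D_f$,

$$P_\theta(\xi_f)/\bar P(\xi_f)=\lambda_\theta(\Phi_f),$$

where $\lambda_\theta$ groups the live atoms by key and multiplies the likelihood ratios of the groups. The function $\lambda_\theta$ is the same for every format. If the inner expectations in (A.3) are taken under the reference law, their sum therefore becomes

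$$\sum_f\bar{\mathbb E}[\lambda_\theta(\Phi_f)\rho(\Phi_f)\varphi_f]=\bar{\mathbb E}\big[\mathbb 1_D\,\lambda_\theta(\Phi)\rho(\Phi)\{L-\bar\eta(\Phi)\}\big]=0,$$

by the definition of $\bar\eta$.

*Step 3: the replacement costs little.* For each $f$, its expected cost is at most

$$\mathbb E\,\big|\mathbb E_\theta[\varphi_f\mid\omega,\xi_f]-\bar{\mathbb E}[\varphi_f\mid\omega,\xi_f]\big|.$$

Unexposed keys are uniform under both laws. By Jensen's inequality, we may bound the cost after conditioning on all keys as well.

Suppose the keys are distinct and unseen. Switch the conditional law of one record at a time from $P_\theta$ to $\bar P$. At each switch, integrating out the other records leaves a test function bounded by $1$. That function is independent of the switched record and of its hidden parameters, so Lemma A.3 applies. The cost per format is thus at most $2^t2^{1-\ell/2}+2p_0$.

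With $\ell=20t$, the total is at most

$$p_0+2t\,4^t2^{-\ell}+4^t\big(2^{t+1-\ell/2}+2p_0\big)\le3\cdot2^{-7t}.\qquad\square$$

**Lemma A.5 (Adaptive estimators).** *For every atomic system and every estimator $\hat\tau$ with budget $(t,q)$, there are $(\tau,\theta)$ and answers of accuracy $2^{-t}$ for which $\Pr(|\hat\tau-\tau|\ge1/4)\ge1/2-2^{-t}$.*

*Proof.* Draw $\tau$ uniformly and $\theta$ from its prior. Answer each task by $\bar\eta$ if that answer has accuracy $2^{-t}$, and by $\eta_\theta$ otherwise. By Lemma A.4, Markov's inequality and a union bound, this experiment departs from the ideal one with probability at most $2^t\cdot4^t\cdot3\cdot2^{-7t}=3\cdot2^{-4t}$.

In the ideal experiment, the output is a function of independent coins, the seal functions, and $2^t$ records that can be drawn in advance. Their keys are distinct except with probability at most $4^t2^{-\ell}$. Given distinct keys, the pairs $(u,w)$ are independent, follow the reference law, and are independent of the seal functions. The output is then independent of $\tau$.

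No number is at distance less than $1/4$ from both values of $\tau$. The success probability is therefore at most

$$1/2+3\cdot2^{-4t}+2^{-18t}\le1/2+2^{-t}.$$

Some fixed $(\tau,\theta)$ has success probability no larger than this average. □

#### A.5.3 Embedding in the formula graph

Suppose Algo. 1 stops at a nonempty ancestral set $\mathbf A$. The outcome can always be deleted first, so $Y\notin\mathbf A$. Call a vertex with no child in $\mathbf A$ a *sink*. Every sink of $\mathbf A$ lies in the frontier and outside $\mathbf G$.

Choose a sink $V_c$. Some frontier vertex $V_b\notin\{V_c\}\cup\mathbf{PA}_c$ is related to it. If $V_b$ is not an ancestor of $V_c$, replace $V_b$ by a sink that descends from it. We are then in one of two cases.

- **Case 1.** $V_b$ and $V_c$ are distinct sinks with a common ancestor $V_a$. Choose directed paths from $V_a$ to each.
- **Case 2.** $V_b$ is an ancestor of $V_c$ but not a parent. Put $V_a=V_b$ and choose a directed path to $V_c$. This path has an interior vertex.

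Both $V_b$ and $V_c$ lie in the frontier. Each therefore has a directed path to $Y$ whose later vertices lie outside $\mathbf A$. Fix these two *outgoing paths*. Define the vertices as functions of one record:

- $V_b=U$ and $V_c=W$.
- Every other vertex on the chosen paths inside $\mathbf A$ equals $K$.
- An interior vertex of the outgoing paths carries $U$, $W$ or both, according to the paths on which it lies.
- $Y=u\cdot w$, and all remaining vertices are constant.

The state spaces contain all strings of the relevant shapes, so they do not depend on $(\tau,\theta)$. Let $P^i$ be the law of $(\mathbf{PA}_i,V_i)$ under $P_\theta$.

The parents of $V_a$ are constant. The parents of $V_c$ reveal exactly $K$, because $V_b$ is not among them. In Case 1, the parents of $V_b$ also reveal exactly $K$. Every other vertex is a fixed function of its parents.

Consequently, $\Psi$ draws $U$ and $W$ independently given $K$, with their original conditional marginals. It is the image of the product law, so $\psi_0=\tau$. The sources are images of the balanced law, so every $\pi^i$ lies in $[1/2,3/2]$.

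It remains to supply exact samplers. The sampler of $V_a$ returns the appropriate atom of a fresh record. Every deterministic vertex applies its rule. No sampler is needed for $V_c$, or for $V_b$ in Case 1, since sinks lie outside $\mathbf G$.

By induction along any sheet, each cell is a constant, a bit, or a specified list of at most two atoms. The system is therefore atomic, and it remains so if complete rows are added as a source. Lemma A.5 completes the proof. ∎

### A.6 Proof of Corollary 1

Draw a record from $P_\theta$ and an independent fair coin $A$.

**Part 1.** Set $C=K$, $Z=W$ and $Y=A\,(u\cdot w)$. Set $X=U$ if $A=1$, and $X=0$ otherwise. Atoms are encoded as nonzero binary vectors.

This law is generated by a front-door model. Take $(A,u^\circ)$ as the latent common cause of $X$ and $Y$. The treatment is a function of $C$ and this latent variable. The mediator is drawn from $P(Z\mid X,C)$ with its own noise. The outcome is a function of $C$, $Z$ and the latent variable.

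Under $\mathrm{do}(X=0)$, the mediator has law $P_\theta(W\mid K)$ independently of $(A,u^\circ)$. The effect is therefore $\tau/2$. Since $A$ is independent of $(K,W)$, we have $P(X=0\mid C,Z)=1/2$. The ratio $P(Z\mid X=0,C)/P(Z\mid X,C)$ takes the values $1/2$, $1$ and $3/2$. The observational law and its conditional law given $X=0$ form an atomic system. Apply Lemma A.5 to $2\hat\psi$.

**Part 2.** Let $A$ be the treatment, and set $C=K$, $Z_1=U$, $Z_2=W$ and $Y=A\,(u\cdot w)$. This system is atomic, with $\psi(1,0)=\tau$ and $\psi(0,0)=0$. Apply Lemma A.5. ∎
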